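# One Flip or Two? The Complexity of Finding Local Optima for Nash Social Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-flip moves at most $k$ items of a partition to other bins. Grüttemeier, Morawietz, and Sommer determined how the cost of finding one improving $k$-flip grows with $k$ for several partitioning problems, including Nash Social Welfare with additive utilities. For this problem, with utilities encoded in binary, we study the complete task: find an allocation with positive Nash score that no $k$-flip improves. We classify this task for every fixed $k$.

For $k=1$, we give a polynomial-time Turing reduction to mean-payoff games. Combined with the polynomial-time algorithms for these games in recent preprints, it computes an exact local optimum in polynomial time. For any fixed $\varepsilon>0$, the computed allocation also approximates the maximum geometric mean of the utilities within a factor of $2+\varepsilon$. For every fixed $k\ge 2$, we show that the task is PLS-complete, even if each item has positive utility for at most three agents.

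The same classification holds for quadratic load balancing with assignment costs. There, the case $k=1$ asks for a pure Nash equilibrium of a weighted congestion game on identical parallel links with player-specific additive constants.

## 1 Introduction

A local search heuristic applies small changes to a solution until none of them helps. Its running time depends on the cost of one step and on the number of steps. For partitioning problems, the standard change is a *$k$-flip*, which reassigns at most $k$ items. A larger search radius $k$ removes poor local optima, and one would like to know what this costs.

Grüttemeier, Morawietz, and Sommer [11] answered this question for a single step. For a broad class of partitioning problems with $\tau$ item types, they find an improving $k$-flip in $\tau^k\cdot 2^{O(k)}\cdot|I|^{O(1)}$ time, and they prove matching conditional lower bounds. One of their applications is Nash Social Welfare, where items are allocated to agents so as to maximize the product of the agents' utilities, the *Nash score*. For fixed $k$, a step takes polynomial time. This says nothing about the time needed to obtain a local optimum. Ganian et al. [9] recently studied that question for other problems.

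For Nash Social Welfare, local optima are of interest already for $k=1$. The global problem is APX-hard [13], but the proof by Caragiannis et al. [5] that optimal allocations are envy-free up to one item compares them only with allocations one flip away. Hill climbing reaches a 1-flip optimum in pseudo-polynomial time. Garg et al. [10] obtain polynomial time in their approximation algorithm by stopping at an approximate local optimum. To our knowledge, no polynomial-time algorithm for an exact local optimum was known, and no hardness result for any fixed radius.

**Our Contributions.** We show that the complexity changes between radius one and radius two; see Table 1.

| Problem | $k=1$ | every fixed $k\ge2$ |
|---|---|---|
| Nash Social Welfare (additive utilities, positive score) | reduces to mean-payoff games (Theorem 3.1) | PLS-complete (Theorem 5.1) |
| Quadratic Load Balancing | reduces to mean-payoff games (Theorem 4.2) | PLS-complete (Theorem 5.1) |

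*Table 1: Finding a $k$-flip optimum. By the recent results quoted in Fact 2.2, the two reductions yield polynomial-time algorithms.*

In Section 3, we compute a 1-flip-optimal allocation in polynomial time with an oracle for mean-payoff games. Such an allocation can be arbitrarily bad in general: take two agents who each hold one item and strongly prefer the other's. The one we compute is a $(2+\varepsilon)$-approximation. The algorithm does not follow improving flips. It keeps, for each agent, a shrinking interval that contains the agent's final utility, and it places an item permanently once the intervals prove that moving it will never help.

In Section 4, we transfer this result to load balancing. We obtain pure Nash equilibria for weighted players on identical parallel links with player-specific additive constants, a class of games from Mavronicolas et al. [15]. Gairing et al. [8] gave a polynomial-time algorithm for the case in which each constant is $0$ or $\infty$.

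In Section 5, we prove that both problems are PLS-complete for every fixed $k\geq2$. This part does not use mean-payoff games.

Several ingredients come from earlier work. Settling large items first while controlling the range of the loads is an idea of Gairing et al. [8]. One of our invariants is a form of the price envy-freeness of Barman, Krishnamurthy, and Vaish [2], and our upper bound on the optimum follows Cole and Gkatzelis [6]. Better approximation ratios are known if local optimality is not required [2]. Steering a local search with a circuit of small weights is a technique from hardness proofs for Max Cut [7, 18].

## 2 Preliminaries

We write $[a,b]$ for $\{a,\dots,b\}$ when $a$ and $b$ are integers. For a statement $A$, the number $[A]$ is $1$ if $A$ holds and $0$ otherwise. Vectors are compared coordinatewise, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. A maximum over an empty set of items is $0$.

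There are $n$ agents and $m$ items. Agent $i$ has a binary encoded utility $u_i(g)\in\mathbb N_0$ for item $g$, and $u_i(B):=\sum_{g\in B}u_i(g)$. An *allocation* $\chi$ partitions the items into *bundles* $B_1,\dots,B_n$, and $\mathrm{Nash}(\chi):=\prod_i u_i(B_i)$. Let $\mathrm{OPT}$ be the maximum Nash score. A solution is *$k$-flip-optimal* if no reassignment of at most $k$ items strictly improves the objective.

An allocation with $k+1$ empty bundles is trivially $k$-flip-optimal. We therefore admit only allocations with positive score.

> **Nash Social Welfare/$k$-Flip**
> **Input:** Agents, items, and utilities with $\mathrm{OPT}>0$.
> **Goal:** Find a $k$-flip-optimal allocation $\chi$ with $\mathrm{Nash}(\chi)>0$.

A bipartite matching decides whether $\mathrm{OPT}>0$ and provides a starting solution. Hence the problem belongs to the class PLS [12] for each fixed $k$. A *PLS-reduction* maps instances forward and solutions backward in polynomial time, such that local optima are mapped to local optima.

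In a *mean-payoff game*, a maximizer and a minimizer move a token along a directed graph with binary encoded integer edge weights. The payoff is the long-run average weight. *Solving* the game means finding the vertices of nonnegative value. A *max-atom* is an inequality $x\le\max(y,z)+c$ with variables $x,y,z$ and a constant $c\in\mathbb Z$.

**Fact 2.1** ([1, 4, 16]). *Deciding whether a finite system of max-atoms has an integer solution reduces in polynomial time to solving a mean-payoff game.*

**Fact 2.2** ([14, 20]). *Mean-payoff games can be solved in deterministic polynomial time.*

Fact 2.2 follows from the polynomial-time algorithm for deterministic discounted games in [14, Theorem 2] and the reduction of Zwick and Paterson [19]. An earlier preprint [17] gives time $2^{O(\log^2 L)}$ for input length $L$. The works [14, 17, 20] are recent preprints. We use them only as black boxes that implement our oracle, and none of our reductions depends on them.

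## 3 Finding 1-Flip-Optimal Allocations

**Theorem 3.1.** *Let $1/\varepsilon$ be a positive integer. Given additive utilities and an oracle for mean-payoff games, one can compute a 1-flip-optimal allocation $\chi$ with*
$$\mathrm{Nash}(\chi)\ \ge\ (2+\varepsilon)^{-n}\cdot \mathrm{OPT}$$
*in time polynomial in the input size and in $1/\varepsilon$.*

The score is positive whenever $\mathrm{OPT}>0$, so Fact 2.2 gives the following.

**Corollary 3.2.** *Nash Social Welfare/1-Flip can be solved in polynomial time.*

*Intuition.* Moving $g$ from $i$ to $j$ does not increase the Nash score if
$$u_i(B_i\setminus\{g\})\cdot u_j(g)\ \le\ u_i(g)\cdot u_j(B_j).\tag{1}$$
Suppose that the final utility of each agent $j$ is known to lie between $a_j$ and $Wa_j$. Give $g$ to an agent $i$ that maximizes the ratio $u_i(g)/a_i$. If $W\le1+u_i(g)/a_i$, then the rest of the bundle of $i$ will be worth at most $a_i$. In that case (1) will hold, wherever in the intervals the utilities end.

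If instead $W-1$ exceeds the ratios of all undecided items, then none of these items is as large as an interval. This leaves room to shrink all intervals by a common factor. Choosing the smaller intervals is a monotone problem that the oracle can solve.

### 3.1 Levels and Bids

Assume that $n\ge2$ and $m\ge1$, and name the items $0,\dots,m-1$. Let $M:=1+\max_i\sum_g u_i(g)$, and let $\eta$ be the largest power of two with
$$\eta\le\frac{\varepsilon}{100\,m\,(3M)^n}.$$
Set
$$\delta:=\varepsilon/4,\qquad q:=2^{\eta^4/4},\qquad \rho:=q^4\le1+\eta^4,\qquad v_i(g):=u_i(g)+\eta .$$
Choose integers $\ell_{ig}$ with $|\ell_{ig}-\log_q v_i(g)|\le1$.

Each item is either *free* or *fixed* to an agent. A *level vector* $\alpha\in\mathbb Z^n$ defines the numbers $a_i:=q^{\alpha_i/m}$. The *bid* of agent $i$ on item $g$ is
$$\ell_{ig}-\left\lfloor\frac{\alpha_i+g}{m}\right\rfloor .$$
Each fixed item goes to its agent. Each free item goes to the highest bidder, with ties broken in favor of the smallest index. We denote the resulting bundles by $B_i(\alpha)$ and put
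$$U_i(\alpha):=\eta+\sum_{g\in B_i(\alpha)}v_i(g).$$
Then $\eta\le U_i(\alpha)\le M$.

**Observation 3.3.**

a) *If $\alpha'\ge\alpha$ and $\alpha'_i=\alpha_i$, then $B_i(\alpha')\supseteq B_i(\alpha)$.*

b) *$B_i(\alpha+m\mathbf 1)=B_i(\alpha)$.*

c) *$B_i(\alpha+e_i)$ arises from $B_i(\alpha)$ by removing at most one item, and this item is free.*

d) *If the bid of $i$ on $g$ is at least the bid of $j$ on $h$, then $v_j(h)/a_j\le\rho\, v_i(g)/a_i$.*

*Proof.* In a), the bids of $i$ are unchanged and no other bid increases. In b), all bids decrease by one. In c), exactly one bid of $i$ decreases. For d), the bid of $i$ on $g$ differs from $\log_q(v_i(g)/a_i)$ by at most two. ∎

The algorithm keeps all $a_i$ between $\eta$ and $M$, and it stores powers of $q$ by their exponents. All stored numbers therefore have polynomial length. The real quantities below can be approximated within $\eta^{10}$ in polynomial time, and every choice that depends on them leaves a larger tolerance.

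### 3.2 Raising the Levels

The next lemma contains the only use of the oracle.

**Lemma 3.4.** *Let $\alpha$ be a level vector, let $t\in\mathbb N_0$, and let $\theta_1,\dots,\theta_n$ be rational, all encoded in binary. The set*
$$X_t:=\{x\in\mathbb Z^n:\ \alpha\le x\le\alpha+mt\mathbf 1,\ \text{ and for each $i$, } x_i=\alpha_i\text{ or }U_i(x)\ge\theta_i\}$$
*has a greatest element, which can be computed in polynomial time with the oracle.*

*Proof.* The set $X_t$ is finite and contains $\alpha$. By Observation 3.3 a), it is closed under coordinatewise maximum. Hence it has a greatest element. We describe $X_t$ by max-atoms.

*Step 1: Monotone circuits.* Fix an agent $i$, and let $\sigma_g\in\{0,1\}$ indicate whether $i$ wins the free item $g$. After scaling, $U_i\ge\theta_i$ reads $\sum_g w_g\sigma_g\ge\theta$, with positive integers $w_g$ and an integer $\theta$. If this always holds, we drop the condition for $i$. If it never holds, we replace the condition by $x_i\le\alpha_i$.

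Otherwise, we build a circuit $C_i$ of AND and OR gates that tests it. Such circuits of polynomial size are due to Beimel and Weinreb [3]; we include a construction. Choose the least $K$ with $\sum_g w_g<2^K$. Add $2^K-\theta$ and the numbers $w_g\sigma_g$ in binary, column by column. The carries are $c_0=0$ and
$$c_{s+1}=\left\lfloor\tfrac12\Big(c_s+\mathrm{bit}_s(2^K-\theta)+\sum_g\mathrm{bit}_s(w_g)\,\sigma_g\Big)\right\rfloor\le m+1 .$$
The inequality holds exactly if $c_K\ge1$.

Represent $c_s$ by the bits $[c_s\ge r]$ for $r\in[1,m+1]$. Then $[c_{s+1}\ge r]$ states that at least $2r-\mathrm{bit}_s(2^K-\theta)$ bits of a known list are one. A sorting network computes this with AND and OR gates. Constant inputs are removed by propagation.

We also evaluate $C_i$ on integers, reading AND as minimum and OR as maximum. This evaluation commutes with every nondecreasing map applied to all inputs.

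*Step 2: Inequalities.* For $h\in[0,m-1]$, let $f_h(z):=\lfloor(z+h)/m\rfloor$ and $y_{ih}:=f_h(x_i)$. Since $\sum_h f_h(z)=z$, we have $z\le z'$ exactly if $f_h(z)\le f_h(z')$ for all $h$. The integers $x_i$ correspond bijectively to the integer vectors with
$$y_{i0}\le y_{i1}\le\dots\le y_{i,m-1}\le y_{i0}+1.\tag{2}$$
Agent $i$ wins the free item $g$ exactly if
$$y_{ig}\le r_{ig}:=\min_{j\ne i}\big(y_{jg}+\ell_{ig}-\ell_{jg}-[j<i]\big),$$
that is, if $x_i\le z_{ig}:=mr_{ig}+m-1-g$.

For $x\ge\alpha$, the condition for agent $i$ is therefore $x_i\le\max\big(\alpha_i,C_i((z_{ig})_g)\big)$. As $f_h(z_{ig})=r_{ig}+[h>g]$, it is equivalent to
$$y_{ih}\le\max\Big(f_h(\alpha_i),\ C_i\big((r_{ig}+[h>g])_g\big)\Big)\qquad\text{for all }h.\tag{3}$$
Constant bounds on $x_i$ become constant bounds on the $y_{ih}$.

*Step 3: Max-atoms.* Introduce a variable for each gate and each other subexpression on the right of (3). Require it to be at most the result of its operation. This preserves the solutions in $y$ because all operations are monotone. Write constants as offsets from one extra variable, which can be normalized to zero by translation. Now (2), (3), and the bounds form a system of max-atoms of polynomial size.

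By Fact 2.1, the oracle decides whether $X_t$ contains a vector with $x_i\ge s$, for any $i$ and $s$. Binary search yields every coordinate of the greatest element. ∎

Primed symbols below refer to the new level vector.

**Lemma 3.5.** *Suppose that $a_i\le U_i(\alpha)$ for all $i$. Let $\gamma$ be rational with $\eta/8\le\gamma\le\delta$, and let $T$ be an integer with $1+\gamma/4\le q^T\le1+\gamma/2$. There are level vectors $\alpha=\alpha^0\le\alpha^1\le\dots\le\alpha^T$, each computable in polynomial time with the oracle, with the following properties. For $\alpha'=\alpha^t$, every agent $i$ satisfies $a'_i\le q^ta_i$ and $a'_i\le U'_i$, and is*

- *carried, meaning that $a'_i=q^ta_i$ and $B'_i\subseteq B_i$, or*
- *tight, meaning that $U'_i\le(1+\gamma)a_i+\max\{v_i(g):g\in B'_i\text{ is free}\}$.*

*Proof.* Choose rationals $\theta_i$ between $(1+\gamma/2)a_i$ and $(1+\gamma)a_i$, independently of $t$. Let $\alpha^t$ be the greatest element of $X_t$. The sequence is nondecreasing because $X_t\subseteq X_{t+1}$, and $a'_i\le q^ta_i$ holds by the definition of $X_t$.

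If $\alpha'_i=\alpha_i$, then $U'_i\ge U_i\ge a'_i$ by Observation 3.3 a). Otherwise, $U'_i\ge\theta_i\ge q^Ta_i\ge a'_i$.

If $\alpha'_i=\alpha_i+mt$, then Observation 3.3 a) and b) give $B'_i\subseteq B_i(\alpha+mt\mathbf 1)=B_i$, so $i$ is carried.

Otherwise, $\alpha'+e_i$ respects the bounds of $X_t$ but does not belong to $X_t$. The conditions of the agents $j\ne i$ still hold for this vector by Observation 3.3 a). Hence $U_i(\alpha'+e_i)<\theta_i$. By Observation 3.3 c), agent $i$ is tight. ∎

A suitable $T$ always exists, since $q\le1+\eta^4$.

### 3.3 The Algorithm

*Proof of Theorem 3.1.* A *state* consists of the fixed items, a level vector, and a *width* $W\le\eta^{-2}$. We maintain three invariants for all agents $i$:

- **(I1)** $a_i\le U_i$.
- **(I2)** $U_i-\max_{g\in B_i}v_i(g)\le(1+\delta)a_i$.
- **(I3)** $U_i\le Wa_i$.

Lemma 3.5 preserves (I1). A tight agent satisfies (I2) afterwards. A carried agent keeps (I2) if it held before, because the left side of (I2) does not increase when items are removed.

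**Initialization.** All items are free and $a_i=\eta$ for all $i$, so (I1) holds. Apply Lemma 3.5 with $\gamma=\delta$ and $t=T$, a total of $\lceil(16/\delta)\ln(1/\eta)\rceil$ times. An agent that is carried every time would reach $a_i\ge1/\eta>M$, contrary to (I1). Thus each agent is tight at some point, and (I2) holds at the end. Setting $W:=\eta^{-2}$ gives (I3).

**Main loop.** While there are free items, define the largest ratio $P$ and the *gap* $\Gamma$ by
$$P:=\max\{v_j(g)/a_j:\ g\text{ is free},\ j\in[1,n]\},\qquad\Gamma:=W-1-P.$$
Note that $P\le M/\eta\le\eta^{-2}$. Apply one of the following rules. Their conditions overlap, so an approximation of $\Gamma$ suffices to select one.

*Fix* (allowed if $\Gamma\le2\eta$). Take a free item whose winning bid is largest and fix it to its current holder.

*Narrow* (allowed if $\Gamma\ge\eta$). Choose a rational $\gamma$ between $\min(\Gamma,\delta)/8$ and $\min(\Gamma,\delta)/4$, and consider the vectors $\alpha^t$ of Lemma 3.5. Let $\Gamma_t$ be the gap for levels $\alpha^t$ and width $Wq^{-t}$. Find $t\in[0,T]$ with
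$$\Gamma_t\ge\gamma\qquad\text{and}\qquad\big(t=T\ \text{ or }\ \Gamma_t\le2\gamma\big),\tag{4}$$
and adopt these levels and this width.

When all items are fixed, output the allocation $\chi$. Starred symbols refer to this final state.

**Claim 3.6.** *The rules preserve the invariants, and the algorithm runs in polynomial time with the oracle.*

*Proof.* We first show how to find $t$ as in (4). Since $\alpha^{t+1}\ge\alpha^t$, the largest ratio does not increase with $t$. Hence
$$\Gamma_t\le\Gamma_{t+1}+W(q-1)\le\Gamma_{t+1}+\eta^2\le\Gamma_{t+1}+\gamma/2 .$$
Estimate $\Gamma_t$ within $\gamma/4$, and *accept* $t$ if the estimate is at least $5\gamma/4$. Accepted values have $\Gamma_t\ge\gamma$, and rejected values have $\Gamma_t<3\gamma/2$. The value $0$ is accepted because $\Gamma_0=\Gamma\ge4\gamma$. If $T$ is accepted, take $t=T$. Otherwise, bisection finds an accepted $t$ such that $t+1$ is rejected. This $t$ satisfies (4).

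Fix changes neither bundles nor levels. For Narrow, only (I3) remains to be checked. A carried agent has $U'_i\le U_i\le Wa_i=W'a'_i$. A tight agent has
$$U'_i\le(1+\gamma+P')\,a'_i\le W'a'_i,$$
because $\Gamma'\ge\gamma$.

Narrow shrinks the gap. If $\Gamma'\le2\gamma$, then $\Gamma'\le\Gamma/2$. Otherwise $t=T$, and $P'\ge Pq^{-T}$ implies
$$1+\Gamma'=W'-P'\le(1+\Gamma)q^{-T}\le(1+\Gamma)(1-\gamma/5).$$
Since $(1+\Gamma)\gamma\ge\delta\Gamma/8$, we obtain $\Gamma'\le(1-\delta/40)\Gamma$ in both cases. The gap never exceeds $\eta^{-2}$. Therefore each of the $m$ applications of Fix is preceded by $O(\delta^{-1}\log(1/\eta))$ consecutive applications of Narrow. ◁

**Claim 3.7.** *The allocation $\chi$ is 1-flip-optimal.*

*Proof.* During the main loop, $a_i$ never decreases and $Wa_i$ never increases. By (I1) and (I3) for the final state, every state of the loop satisfies $a_i\le U^*_i\le Wa_i$ for all $i$.

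Consider the state in which $g$ is fixed to $i$. By the choice of $g$ and Observation 3.3 d), we have $v_i(g)\ge Pa_i/\rho$. Hence
$$U^*_i-v_i(g)\le(1+2\eta+P-P/\rho)\,a_i\le(1+3\eta)\,a_i .$$
For $j\ne i$, Observation 3.3 d) also gives $a_iv_j(g)\le\rho\,v_i(g)a_j\le\rho\,v_i(g)U^*_j$. Together,
$$
\begin{aligned}
u_i(B^*_i\setminus\{g\})\,u_j(g)&\le(1+4\eta)\,v_i(g)\,U^*_j\\
&\le u_i(g)\,u_j(B^*_j)+(m+6)\eta M^2\\
&<u_i(g)\,u_j(B^*_j)+1 .
\end{aligned}
$$
The utilities are integers, so (1) holds exactly. ◁

**Claim 3.8.** $\mathrm{Nash}(\chi)\ge(2+\varepsilon)^{-n}\,\mathrm{OPT}$.

*Proof.* Let $\kappa:=1+\delta$. In a given state, the *price* of an item $g\in B_i$ is $p_g:=v_i(g)/(\kappa a_i)$. By (I2), the prices in a bundle, apart from the largest one, sum to at most $1$. Thus each bundle has at most one item of price above $1$, and $\sum_g\min(1,p_g)\le2n$. Define
$$\Psi:=\prod_i\max\Big(\kappa a_i,\ \max_{g\in B_i}v_i(g)\Big)=\prod_i\kappa a_i\cdot\prod_g\max(1,p_g).$$

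Let $\Psi_0$ be the value after the initialization, when all items are free. Let $O_1,\dots,O_n$ be optimal bundles. In that state, Observation 3.3 d) yields
$$u_i(O_i)\le\rho\kappa a_i\sum_{g\in O_i}p_g\le\rho\kappa a_i\Big(\sum_{g\in O_i}\min(1,p_g)\Big)\prod_{g\in O_i}\max(1,p_g).$$
Multiplying over $i$ and using the inequality of arithmetic and geometric means gives $\mathrm{OPT}\le(2\rho)^n\Psi_0$.

Fix does not change $\Psi$. Now compare the states before and after a sequence of applications of Narrow. Let $b_i$ be the maximum of $\kappa a_i$ and the values $v_i(g)$ of the items fixed to $i$. In both states,
$$\Psi=\prod_i b_i\cdot\prod_{g\text{ free}}\max(1,p_g),$$
and we have $b_i\le b'_i$. Suppose that $i$ holds a free item $g$ with $p_g>1$ in the earlier state. Then $b_i=\kappa a_i$, and Observation 3.3 d) for the later state gives
$$b_ip_g=v_i(g)\le\rho\kappa a'_ip'_g\le\rho\,b'_ip'_g .$$
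Each agent holds at most one such item, so $\Psi\le\rho^n\Psi'$.

There are at most $m$ maximal sequences of Narrow, and $\Psi^*\le\kappa^n\prod_iU^*_i$ by (I1). Therefore
$$\mathrm{OPT}\le(2\kappa\rho^{m+1})^n\prod_iU^*_i .$$
We may assume $\mathrm{OPT}\ge1$, so $\prod_iU^*_i\ge3^{-n}$. If some $u_i(B^*_i)$ were zero, this product would be at most $2m\eta M^{n-1}<3^{-n}$. Hence all $u_i(B^*_i)$ are at least $1$, and $U^*_i\le(1+2m\eta)\,u_i(B^*_i)$. The claim follows from
$$2\kappa\rho^{m+1}(1+2m\eta)\le(2+\varepsilon/2)(1+\varepsilon/50)^2\le2+\varepsilon .$$
◁

Claims 3.6 to 3.8 prove the theorem. ∎

## 4 An Application to Load Balancing

In the next problem, the *load* $L_i$ of a bin is the total weight of its items.

> **Quadratic Load Balancing/$k$-Flip**
> **Input:** Bins, and items $g$ with positive integer weights $w_g$. Each item has a nonempty set of allowed bins and an integer cost $c_{gi}$ for each of them.
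> **Goal:** Find a $k$-flip-optimal assignment $\chi$ of items to allowed bins, where the objective is to minimize
> $$\mathrm{cost}(\chi):=\sum_{g<h,\ \chi(g)=\chi(h)}w_gw_h+\sum_gc_{g\chi(g)}.$$

The first sum equals $\frac12\sum_iL_i^2$ up to a constant.

Regard each item as a player who pays $L_i+c_{gi}/w_g$ in bin $i$. When $g$ moves, the objective changes by $w_g$ times the change in its payment. Thus the 1-flip optima are exactly the pure Nash equilibria of this weighted congestion game with player-specific constants.

**Lemma 4.1.** *For every fixed $k\ge1$, Quadratic Load Balancing/$k$-Flip PLS-reduces to Nash Social Welfare/$k$-Flip. If each item has at most three allowed bins, then each constructed item has positive utility for at most three agents.*

*Proof.* **Construction.** Let $n$ be the number of bins, $S:=\sum_gw_g+\sum_{g,i}|c_{gi}|$, and $K:=7nS^3$. Each bin $i$ becomes an agent. It has utility $Kw_g-c_{gi}>0$ for each item $g$ allowed in $i$, and utility $0$ for the other items. We also add one private item per agent, worth $K^2$ to this agent and $0$ to all others.

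**Correctness.** In a locally optimal allocation with positive score, every item is held by an agent who values it. Otherwise, moving it to such an agent would increase the score. Allocations with this property correspond to assignments $\chi$. All other allocations are mapped to an arbitrary fixed assignment.

Let $C_i$ be the sum of the costs $c_{gi}$ of the items in bin $i$. Agent $i$ has utility $K^2(1+y_i)$, where $y_i=L_i/K-C_i/K^2$ lies between $0$ and $S/K$. Since $|\ln(1+y)-y+y^2/2|\le y^3$ for $y\ge0$,
$$\Big|\ln(1+y_i)-\frac{L_i}{K}+\frac{C_i+L_i^2/2}{K^2}\Big|\le\frac{3S^3}{K^3}.$$
The sum $\sum_iL_i$ is constant. So the logarithm of the Nash score equals a constant minus $\mathrm{cost}(\chi)/K^2$, up to an error of at most $3nS^3/K^3<1/(2K^2)$. Costs are integers, and hence every flip that lowers the cost raises the Nash score. ∎

Lemma 4.1 and Theorem 3.1 give the following.

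**Theorem 4.2.** *Quadratic Load Balancing/1-Flip can be solved in polynomial time with an oracle for mean-payoff games, and thus in polynomial time by Fact 2.2.*

## 5 Intractability for Larger Search Radii

**Theorem 5.1.** *For every fixed $k\ge2$, the following problems are PLS-complete:*

- *Quadratic Load Balancing/$k$-Flip, even if each item has at most three allowed bins;*
- *Nash Social Welfare/$k$-Flip, even if each item has positive utility for at most three agents.*

*Proof.* Both problems are in PLS, and every $k$-flip optimum is a 2-flip optimum. By Lemma 4.1, it suffices to treat Quadratic Load Balancing/2-Flip.

We reduce from Max Cut with single vertex flips, which is PLS-complete [18]. Let $G=(V,E)$ have positive integer edge weights $\omega_e$, and let $d_v$ be the weighted degree of $v$. The weight of the cut $x\in\{0,1\}^V$ is $-Q(x)$, where
$$Q(x):=\sum_{uv\in E}2\omega_{uv}x_ux_v-\sum_vd_vx_v .$$

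**Intuition.** Each vertex is a heavy item. The term of an edge is represented by light items, through which it can be charged to either endpoint. A vertex receives the full benefit of a flip only if all its edges are charged suitably, and this cannot be arranged within one 2-flip. We therefore add a circuit of small cost that selects an improving vertex. The circuit rewards recharging the edges of this vertex one at a time.

**Switches and wires.** We use two kinds of items.

- A *switch* $h$ has two or three *states* $s$, each with an integer cost and with its own bin $(h,s)$. These are the allowed bins of $h$. A bin is *occupied* if it contains its switch. The switches are numbered $1,\dots,r$.
- A *wire* has a positive integer *penalty* and two allowed bins: its *source* $(h,s)$ and its *target* $(h',s')$, where $h<h'$.

Let $J$ be the sum of all penalties and $\Lambda:=8(r+1)J$. Switch $h$ has weight $\Lambda-2h$. A wire with penalty $p$ has weight $p/\Lambda$. Its cost is $0$ at its source and $p/\Lambda$ at its target. Multiplying all weights by $\Lambda$ and all costs by $\Lambda^2$ makes the instance integral, so we work with the unscaled numbers.

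The wires have total weight $\Omega=1/(8(r+1))$. Define the *ideal cost* of an assignment as the sum of the state costs of the switches and the penalties of all wires that lie in occupied bins.

**Claim 5.2.** *In a 2-flip optimum, no 2-flip lowers the ideal cost. Moreover, a wire lies at its target if and only if its source is occupied.*

*Proof.* A wire with penalty $p$ in the same bin as switch $h$ contributes $p-2hp/\Lambda$ through this pair. Pairs of wires contribute at most $\Omega$ in total, and so do the costs of the wires. Thus the true and the ideal cost differ by at most $(2r+2)\Omega=1/4$. The ideal cost is an integer, which proves the first statement.

Now divide the total contribution of one wire by its weight. If its source $(h,s)$ is occupied, the result is at least $\Lambda-2h$ at the source. At the target $(h',s')$, it is at most $\Lambda-2h'+1+\Omega<\Lambda-2h$. If the source is not occupied, the result is at most $\Omega<1$ at the source and at least $1$ at the target. A misplaced wire would therefore admit an improving 1-flip. ◁

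**Construction.** For each cut $x$ and each edge $e$, we define a *preferred endpoint* of $e$. If some vertex flip lowers $Q(x)$, let $v$ be the first such vertex. An edge $uv$ then prefers $v$ if $x_v=1$, and prefers $u$ if $x_v=0$. In all remaining cases, an edge prefers its first endpoint.

This function is computable in polynomial time. We can therefore construct a circuit of binary NOR gates $1,\dots,z$, in topological order, with a gate $o_e$ whose value encodes the preferred endpoint of $e$. Put
$$R_j:=(4|E|+1)\,5^{z-j}\quad\text{for }j\in[0,z],\qquad D:=3R_0,\qquad J_e:=2D\omega_e .$$
We create the following switches, numbered in this order.

1. *Readers.* For each vertex $v$, the switch $r_v$ has states $0$ and $1$, with costs $R_0$ and $0$. A *reading wire* with penalty $2R_0$ leads from $(r_v,1)$ to $(x_v,0)$. The readers are the inputs of the circuit.
2. *Gates.* Gate $j$ has states $0$ and $1$, with costs $R_j$ and $0$. For each of its two inputs $a$, a *gate wire* with penalty $2R_j$ leads from $(a,1)$ to $(j,1)$.
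3. *Edge switches.* For each edge $e=uv$, the switch $y_e$ has states $u$, $v$, and $*$, with costs $0$, $0$, and $J_e+1$. For each $s\in\{u,v\}$, there are two wires. The *main wire of $s$* has penalty $J_e$ and leads from $(y_e,s)$ to $(x_s,1)$. A *steering wire* has penalty $2$ and leads to $(y_e,s)$ from the state of $o_e$ in which $s$ is not preferred.
4. *Vertex switches.* For each vertex $v$, the switch $x_v$ has states $0$ and $1$, with costs $0$ and $-Dd_v$.

Every wire leads from an earlier switch to a later one, and all numbers have polynomial length. The steering wires and the gate wires into gates after $j$ have total penalty
$$4|E|+\sum_{j'>j}4R_{j'}=R_j-1\qquad\text{for each }j\in[0,z].\tag{5}$$

**Correctness.** Map each assignment to the cut $x$ given by the states of the vertex switches. Consider a 2-flip optimum. Its wires are placed as in Claim 5.2. All changes below refer to the ideal cost.

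*Step 1: Each reader $r_v$ is in state $x_v$.* If $r_v=0$ and $x_v=1$, move $r_v$ to state $1$ and its reading wire to the unoccupied target. If $r_v=1$ and $x_v=0$, move $r_v$ to state $0$ and its reading wire to the vacated source. In both cases, the state cost and the reading wire together save $R_0$. The other wires in the new bin of $r_v$ add at most $R_0-1$ by (5). This contradicts Claim 5.2.

*Step 2: Each gate has the correct value.* If gate $j$ is $0$ and both its inputs are $0$, moving it to $1$ saves $R_j$. If it is $1$ and some input is $1$, moving it to $0$ saves at least $2R_j-R_j$. The wires whose source is its new bin add at most $R_j-1$ by (5). Both situations are therefore impossible. Consequently, the gates $o_e$ encode the preferred endpoints for $x$.

*Step 3: If both endpoints of $e$ are on the same side of the cut, then $y_e$ is in the preferred state.* Let $s$ be the preferred endpoint and $\bar s$ the other one. A steering wire lies in $(y_e,\bar s)$, and none lies in $(y_e,s)$. If $y_e\ne s$, one of the following 2-flips is improving.

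- If $x_s=x_{\bar s}=0$, move $y_e$ to $s$ and the main wire of $s$ to its unoccupied target. This saves $2$ or $J_e+1$ and adds nothing.
- If $x_s=x_{\bar s}=1$ and $y_e=*$, make the same move. The change is $J_e-(J_e+1)=-1$.
- If $x_s=x_{\bar s}=1$ and $y_e=\bar s$, move $y_e$ to $*$ and the main wire of $\bar s$ to its vacated source. The change is $(J_e+1)-2-J_e=-1$.

*Step 4: The cut $x$ is locally optimal.* Suppose not. Let $v$ be the first improving vertex, and let $x'$ arise by flipping $v$. The bin $(x_v,1)$ contains one main wire for each edge $e$ with $y_e=v$, and no other wire.

If $x_v=0$, Step 3 gives $y_{uv}=u$ for all neighbors $u$ with $x_u=0$. Moving the switch $x_v$ to state $1$ thus changes the ideal cost by at most
$$-Dd_v+\sum_{uv\in E:\,x_u=1}J_{uv}=D\big(Q(x')-Q(x)\big)\le-D<0 .$$

If $x_v=1$, Step 3 gives $y_{uv}=v$ for all neighbors $u$ with $x_u=1$. The bin $(x_v,0)$ contains only the reading wire. Moving the switch to state $0$ thus changes the ideal cost by at most
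$$Dd_v-\sum_{uv\in E:\,x_u=1}J_{uv}+2R_0\le-D+2R_0<0 .$$

Both cases contradict Claim 5.2. Hence every 2-flip optimum yields a locally optimal cut. ∎

## 6 Discussion

For Nash Social Welfare with additive utilities, each step of $k$-flip local search takes polynomial time when $k$ is fixed. Finding a local optimum with positive score behaves differently. It reduces to mean-payoff games for $k=1$, and it is PLS-complete for every fixed $k\ge2$.

Several questions remain open.

- **Starting solutions.** Our algorithm builds its own allocation. When local search is used for post-processing, one wants a 1-flip optimum that is at least as good as a given allocation. We do not know whether such an optimum can be found in polynomial time.
- **The oracle.** We do not show that mean-payoff games reduce back to the 1-flip problem, so a simpler algorithm may exist.
- **Other objectives.** The proof of Theorem 3.1 uses one width for all agents. This works because the ratio that decides who wins an item also measures its size relative to the winner's interval. For agents with unequal entitlements, or for other $p$-means, the two quantities differ.
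- **Types.** Our hard instances have an unbounded number $\tau$ of item types. Since a single step is fixed-parameter tractable for $k+\tau$ [11], it is natural to ask whether finding a $k$-flip optimum is as well.

## References

[1] A. Atserias and E. Maneva. Mean-payoff games and propositional proofs. *Information and Computation* 209(4), 2011.

[2] S. Barman, S. K. Krishnamurthy, and R. Vaish. Finding fair and efficient allocations. *EC*, 2018.

[3] A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters* 97(1), 2006.

[4] M. Bezem, R. Nieuwenhuis, and E. Rodríguez-Carbonell. The max-atom problem and its relevance. *LPAR*, 2008.

[5] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *EC*, 2016.

[6] R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. *SIAM Journal on Computing* 47(3), 2018.

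[7] R. Elsässer and T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. *ICALP*, 2011.

[8] M. Gairing, T. Lücking, M. Mavronicolas, and B. Monien. Computing Nash equilibria for scheduling on restricted parallel links. *STOC*, 2004.

[9] R. Ganian, H. P. Hoang, C. Komusiewicz, and N. Morawietz. A parameterized-complexity framework for finding local optima. arXiv:2601.00560, 2026.

[10] J. Garg, E. Husić, W. Li, L. A. Végh, and J. Vondrák. Approximating Nash social welfare by matching and local search. *STOC*, 2023. arXiv:2211.03883.

[11] N. Grüttemeier, N. Morawietz, and F. Sommer. Fantastic flips and where to find them: A general framework for parameterized local search on partitioning problems. *WADS*, 2025. arXiv:2506.24001.

[12] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences* 37(1), 1988.

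[13] E. Lee. APX-hardness of maximizing Nash social welfare with indivisible items. *Information Processing Letters* 122, 2017.

[14] T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

[15] M. Mavronicolas, I. Milchtaich, B. Monien, and K. Tiemann. Congestion games with player-specific constants. *MFCS*, 2007.

[16] R. H. Möhring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33(2), 2004.

[17] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

[18] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20(1), 1991.

[19] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.

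[20] Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
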